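\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\title{State-Based Classical Shadows from Locally Mixed States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State-based classical shadows (Brakerski, Magrafta and Solomon, 2025) are obtained by measuring an unknown $n$-qubit state together with an auxiliary state in the Bell basis. The original guarantees require the auxiliary states to form an approximate $3$-design, and they come with a bias. For additive or computational approximation, bounded variance requires error $O(2^{-2n})$, and the computational guarantee covers only efficient observables.

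We replace these assumptions with a single condition on two copies: a random $r$-fraction of the auxiliary qubits has, on average, at most twice the minimal purity. After an offline Clifford circuit of depth $O(\log(1/r))$, every such ensemble gives shadows with \emph{no bias} and variance at most $3.01\tr(O_0^2)$ for \emph{every} observable $O$ with traceless part $O_0$. The online measurement is unchanged. The added depth is constant for every relative approximate $2$-design, and for every additive or computational $2$-design with error $2^{-cn}$, for any constant $c>0$. The same circuit turns each of these ensembles into a relative approximate $3$-design.

We also prove converses. Without an added circuit, the threshold $2^{-2n}$ is optimal for any post-processing. For every ensemble, light cones of size $\Theta(\log(1/r))$, with $r$ the best parameter of that ensemble, are necessary and sufficient to reach a relative approximate $3$-design.
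\end{abstract}

\tableofcontents

\section{Introduction}

A classical shadow \cite{HKP20} is a record of a measurement on one copy of an $n$-qubit state $\rho$. From it one forms a matrix $\hat\rho$, and uses $\tr(O\hat\rho)$ to estimate $\tr(O\rho)$ for observables $O$ that are chosen later. Write $d=2^n$ and $O_0=O-\tr(O)I/d$. Measuring in a random Clifford basis gives an unbiased estimate with variance at most $3\tr(O_0^2)$. This is the benchmark for general observables.

Brakerski, Magrafta and Solomon \cite{BMS25} move the randomness into an auxiliary state $\zeta$, drawn from an ensemble $\cS$ before $\rho$ arrives. The only operation applied to $\rho$ is a Bell measurement against $\zeta$. Their main theorems bound the bias, and the variance in excess of $3\tr(O_0^2)$, as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Ensemble & Observables & Bias & Excess variance\\
\hline
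relative $\epsilon$-approx.\ $3$-design & positive & $2\epsilon\tr(O)$ & $10\epsilon\tr(O)^2$\\
additive $\epsilon$-approx.\ $3$-design & all & $(d+1)\epsilon\norm{O}_\infty$ & $3\epsilon(d+1)^2\norm{O}_\infty^2$\\
$3$-pseudo-design, advantage $\epsilon$ & efficient & $2(d+1)\epsilon\norm{O}_\infty$ & $6\epsilon(d+1)^2\norm{O}_\infty^2$\\
\hline
\end{tabular}
\end{center}
The last two rows give bounded variance only for $\epsilon=O(2^{-2n})$. This excludes standard constructions such as binary phase states \cite{BS19}, whose error is of order $2^{-n}$. The authors ask whether a property milder than being a design would suffice, and whether relative designs have a computational counterpart.

Later work shows that such hypotheses are hard to relax. Yang, Chen and Zhu \cite{YCZ26} show that exact $2$-designs work well on average over observables, while their worst-case variance can be of order $d\tr(O_0^2)$. Wang and Zhu \cite{WZ26} invert the state-based channel exactly for a fixed auxiliary state, with worst-case variance bound $2(d+1)\tr(O_0^2)$. Cho, Oh and Kim \cite{COK26} show that a unitary $3$-design with exponentially small relative error need not admit any unbiased estimator with variance $O(\tr(O_0^2))$.

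More is known for specific circuits. Two staggered layers of random gates on $\Theta(\log n)$ qubits form approximate designs \cite{SHH25,LL24}, and \cite{COK26} prove that they give unbiased shadows with variance $O(\tr(O_0^2))$. Structured constructions reach smaller depth using ancillas, many-qubit gates or intermediate measurements \cite{CSBH25,FPVY25,ZYQ26,ZCYZ26}. These results analyze ensembles built for the purpose. We keep the question of \cite{BMS25}: what must be assumed about a \emph{given} source of auxiliary states?

\subsection{Our Results: Local Mixedness Suffices}

Let $T$ contain each qubit independently with probability $r$. We call $\cS$ \emph{$r$-mixed} if
\[
\Ex_{\zeta\gets\cS}\ \Ex_T\big[\,2^{|T|}\tr(\zeta_T^2)\,\big]\le 2 ,
\]
where $\zeta_T$ is the reduced state. The quantity in brackets is at least $1$, with equality when $\zeta_T$ is maximally mixed. The condition concerns entanglement alone, and a single fixed state can satisfy it.

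We add one offline step, which we call the \emph{scrambler}. It permutes the auxiliary qubits at random and then applies two layers of random Clifford gates, each on $O(\log(1/(\theta r)))$ qubits. Here $\theta\in(0,1]$ is an accuracy parameter. In a $\theta/10$ fraction of the experiments we use, instead of $\zeta$, a state prepared from $\ket{0^n}$ by equally small gates. For every $r$-mixed ensemble we obtain
\[
\Ex[\hat\rho]=\rho,\qquad \Var[\tr(O\hat\rho)]\le(3+\theta)\tr(O_0^2)\qquad\text{for all $\rho$ and $O$}
\]
(Theorem~\ref{thm:main}). The scrambled ensemble is also a relative $\theta$-approximate $3$-design (Theorem~\ref{thm:design}).

Every relative approximate $2$-design with $\epsilon\le1$ is $\frac1{12}$-mixed. Every additive approximate $2$-design with $\epsilon=2^{-cn}$ is $r$-mixed for a constant $r=r(c)$. Thus a constant amount of offline depth removes the bias, lowers the required order from three to two, and replaces $2^{-2n}$ by an arbitrary exponential. Real binary phase states are now covered. At the other extreme, every state is $\frac1{2n}$-mixed, and there we get a state-based version of the logarithmic-depth theorem of \cite{COK26}.

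Some added step is unavoidable. Without one, there are exact $2$-designs that are additive $\epsilon$-approximate $3$-designs and still require $\Omega(\epsilon2^{2n})$ snapshots, whatever the post-processing. With a circuit of constant depth, an exponentially small additive error is necessary (Theorem~\ref{thm:lower}). Local mixedness is itself necessary for the estimator of \cite{BMS25} to have small bias, and the size of our gates is optimal up to a constant factor for producing a relative design from any given ensemble (Theorem~\ref{thm:converse}).

The proof splits the auxiliary state according to the number of blocks on which a Pauli operator acts. Domain-wall counting shows that, after scrambling, the terms acting on many blocks only serve to symmetrize the three copies. The remaining terms form a cubic expression in the Pauli coefficients, and hypercontractivity bounds it by the quadratic expression in our hypothesis. This handles the part of $O$ that acts on almost all blocks. The rest of $O$ may be invisible to a highly entangled auxiliary state, and it is estimated from the rare experiments that do not use $\zeta$.

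\paragraph{The Computational Setting.}
Purities are measured by swap tests. An ensemble that fools circuits of size $O(n)$ on two copies, with advantage $2^{-cn}$, is therefore locally mixed. Our guarantee for pseudo-designs consequently holds for all observables, regardless of their complexity. It also connects the computational and relative notions: constant depth turns such a pseudo-design into a statistical relative design.

\paragraph{Related Ideas.}
The closest idea we know is due to Lee, Kwon and Cho \cite{LKC26}. They show that random unitaries on the parts of an entangled state give an approximate state design, with error governed by the second R\'enyi entropy. In our main regime there are $\Theta(n)$ parts of constant size, each with bounded entropy, and we also need bounds in Frobenius norm, which do not follow from the design property. Heinrich, Haferkamp, Roth and Helsen \cite{HHRH25} derive relative $2$-designs from anticoncentration for local random circuits.

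The two-layer layout is from \cite{SHH25,LL24}, and domain-wall counting is standard for random circuits \cite{DHB20}. Inverting the measurement channel in the Pauli basis follows \cite{HCY23,BKGJ24,WZ26}. The quantity in our hypothesis is an evaluation of the quantum weight enumerator \cite{SL97,Rai98}.

\paragraph{Other Future Directions.}
Our constants are large and we have not optimized them, so the results are asymptotic. We do not know the best error exponent attainable with a scrambler made of single-qubit gates. The unbiased estimator uses second moments of $\cS$, and we do not claim that these can be computed efficiently for every ensemble.

\section{Preliminaries}

\subsection{General Quantum Notations}

For a unit vector $\ket\zeta$ we write $\zeta=\ket\zeta\bra\zeta$. For an operator $X$ and a subsystem $T$, $X_T$ is the partial trace of $X$ over the complement of $T$. The norms $\norm{\cdot}_1,\norm{\cdot}_2,\norm{\cdot}_\infty$ of operators are the trace, Frobenius and operator norms.

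A Pauli operator is an element $P\in\{I,X,Y,Z\}^{\otimes n}$, and $|P|=|\supp P|$ is its weight. A \emph{closed triple} is a triple of Pauli operators, not all equal to $I$, whose product is proportional to $I$. We identify Pauli operators with vectors in $\mathbb F_2^{2n}$, so that multiplication up to phase is addition. The vector of $P$ has Hamming weight at most $2|P|$. Bonami's $(2,4)$-hypercontractive inequality \cite[Chapter 9]{OD14} therefore gives, for real $u_P$ and uniform $y\in\mathbb F_2^{2n}$,
\begin{equation}\label{eq:bonami}
\Big(\Ex_y\Big[\Big(\sum_Pu_P(-1)^{P\cdot y}\Big)^4\Big]\Big)^{1/2}\le\sum_P9^{|P|}u_P^2 .
\end{equation}

A unitary $V$ has \emph{range} $R$ if, for every qubit, conjugation by $V$ maps all operators on that qubit into the operators on one set of at most $R$ qubits, and the same holds for $V^\dagger$. A depth-$D$ circuit of two-qubit gates has range $2^D$. A Clifford gate on $k$ qubits has depth $O(k)$, even on a line \cite{MR18}. A permutation of qubits has range $1$, and is either a relabeling or two layers of swaps.

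\subsection{Haar Measure}

Suppose that the qubits are partitioned into blocks $1,\dots,m$ of dimensions $d_i\ge Q\ge16$. For $A\subseteq[m]$ put $d_A=\prod_{i\in A}d_i$. A tuple $\sigma\in S_3^m$ acts on three copies of the system by permuting the copies of block $i$ according to $\sigma_i$. We identify $g\in S_3$ with the constant tuple. Then $\Pi=\frac16\sum_gg$ projects onto the symmetric subspace, and the third moment of a Haar random state is $6\Pi/(d(d+1)(d+2))$.

Let $\Phi(X)=\Ex[U^{\otimes3}XU^{\dagger\otimes3}]$, where $U$ is a product of independent uniform Clifford gates, one on each block. The Clifford group is a unitary $3$-design \cite{Web16,Zhu17}. Hence $\Phi$ equals the corresponding Haar average, which is the orthogonal projection onto the span of $S_3^m$. We use two standard estimates.

\begin{lemma}\label{lem:twirl}
We have $\Phi(X)=\sum_{\pi\in S_3^m}c_\pi\pi$ with $\sum_\pi|c_\pi|\le d^{-3}e^{4m/Q}\sum_{\sigma\in S_3^m}|\tr(X\sigma)|$.
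\end{lemma}
\begin{proof}
The coefficients solve $\sum_\pi\tr(\sigma^{-1}\pi)c_\pi=\tr(\sigma^{-1}X)$. The matrix of this system is $\bigotimes_id_i^3(I+E_i)$, where $E_i$ is nonnegative with column sums $3/d_i+2/d_i^2$. The $\ell_1\to\ell_1$ norm of $(I+E_i)^{-1}$ is at most $(1-3/d_i-2/d_i^2)^{-1}\le e^{4/d_i}$.
\end{proof}

\begin{lemma}\label{lem:contract}
Let $\sigma\in S_3^m$ and $F_j=\{i:\sigma_i(j)=j\}$. Then
$|\tr(\sigma\,X_1\otimes X_2\otimes X_3)|\le\prod_{j=1}^3\norm{\tr_{F_j}X_j}_2$.
\end{lemma}
\begin{proof}
Once the partial traces are taken, every remaining index joins two different tensors. Grouping the indices by the pair they join gives $\tr(Y_1Y_2Y_3)$, where the rectangular matrix $Y_j$ is a rearrangement of the entries of $\tr_{F_j}X_j$. Finally, $|\tr(Y_1Y_2Y_3)|\le\prod_j\norm{Y_j}_2$.
\end{proof}

\subsection{Observables}

The \emph{block support} of a Pauli operator is the set of blocks on which it is not the identity. Let $X^{[A]}$ be the part of the Pauli expansion of $X$ with block support exactly $A$. These parts are orthogonal, and for $F\subseteq[m]$,
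\begin{equation}\label{eq:partial}
\norm{\tr_FX}_2^2=d_F\sum_{A:\,A\cap F=\emptyset}\norm{X^{[A]}}_2^2 .
\end{equation}
An observable is a Hermitian matrix $O$. Its traceless part satisfies $\tr(O_0^2)=\sum_{A\neq\emptyset}\norm{O^{[A]}}_2^2$.

\subsection{Approximate State Designs and Locally Mixed Ensembles}

Let $M_t=\Ex_{\zeta\gets\cS}[\zeta^{\otimes t}]$, and let $H_t$ be the same moment for the Haar measure. The ensemble $\cS$ is an \emph{additive} $\epsilon$-approximate $t$-design if $\norm{M_t-H_t}_1\le\epsilon$. It is a \emph{relative} one if $(1-\epsilon)H_t\preceq M_t\preceq(1+\epsilon)H_t$. It is a \emph{$t$-pseudo-design} with advantage $\epsilon$ against a class of circuits if no circuit in the class distinguishes $M_t$ from $H_t$ with advantage greater than $\epsilon$. Each notion for $t=3$ implies the same notion for $t=2$. We assume that the gate set implements Hadamard and controlled swap exactly, so that a swap test on any set of qubits has size $O(n)$.

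Write $T\sim r$ when $T$ contains each qubit independently with probability $r$, and put $t_P=\tr(P\zeta)$. Since $2^{|T|}\tr(\zeta_T^2)=\sum_{\supp P\subseteq T}t_P^2$, we have
\[
Z_r(\zeta):=\Ex_{T\sim r}\big[2^{|T|}\tr(\zeta_T^2)\big]=\sum_Pr^{|P|}t_P^2 .
\]
In particular,
\begin{equation}\label{eq:scale}
0\le Z_{sr}(\zeta)-1\le s\,(Z_r(\zeta)-1)\qquad\text{for }0\le s\le1 .
\end{equation}

\begin{definition}[Locally Mixed Ensemble]
For $0<r\le\frac12$, an ensemble $\cS$ of pure states is \emph{$r$-mixed} if $\Ex_{\zeta\gets\cS}[Z_r(\zeta)]\le2$.
\end{definition}

If $\ket a$ is a product of independent Haar random qubits, then $\Ex[\tr(Pa)\tr(P'a)]$ equals $3^{-|P|}$ for $P=P'$ and $0$ otherwise. Hence
\begin{equation}\label{eq:anticonc}
Z_{1/3}(\zeta)=d^2\,\Ex_a[\tr(a\zeta)^2].
\end{equation}

\section{State-Based Classical Shadows from Locally Mixed States}\label{sec:results}

Fix $r\in(0,\frac12]$ and $\theta\in(0,1]$. For a sufficiently small absolute constant $c_0>0$, set
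\[
f=c_0(\theta r)^2,\qquad b=\lceil30\log_2(1/f)\rceil,\qquad k=5b,\qquad q=2^b,\qquad Q=2^k,\qquad p=\theta/10 .
\]
If $n<2k$, we apply one uniform $n$-qubit Clifford gate to $\zeta$. This gives an exact $3$-design, and we use the procedure of \cite{BMS25}, which is then unbiased with variance at most $3\tr(O_0^2)$. In the construction and its analysis we assume from now on that $n\ge2k$.

Partition the qubits into $m=\lfloor n/k\rfloor$ consecutive blocks, each of size at least $k$ and less than $2k$. Thus $n/2\le km\le n$. The \emph{seam} between two adjacent blocks consists of the last $b$ qubits of the first block and the first $b$ qubits of the second. The \emph{reference state} $\chi$ has $b$ EPR pairs joining the two halves of each seam, and $\ket0$ on all other qubits.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Offline.}
\begin{enumerate}
\item \emph{Main branch, probability $1-p$.} Sample $\zeta\gets\cS$, permute its qubits uniformly at random, and apply an independent uniform Clifford gate to each seam.

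\emph{Reference branch, probability $p$.} Prepare $\chi$.
\item Apply an independent uniform Clifford gate to each block. Call the result $\ket\eta$.
\end{enumerate}
\textbf{Online, as in \cite{BMS25}.}
\begin{enumerate}
\setcounter{enumi}{2}
\item Apply a CNOT from each qubit of $\rho$ to the corresponding qubit of $\eta$, and then $H^{\otimes n}$ to the input register. Measure the input and auxiliary registers, obtaining $z$ and $x$.
\item Record the branch and the snapshot $\ket\phi=(X^xZ^z\ket\eta)^*$.
\end{enumerate}
\end{minipage}}
\caption{A single experiment.}\label{fig:experiment}
\end{figure}

The experiment is given in Figure~\ref{fig:experiment}. The \emph{scrambler} is the unitary applied to $\zeta$ in the main branch. It does not depend on $\zeta$, and it has range $4k$ and depth $O(k)$. The distribution of $\eta$ in the main branch is the \emph{scrambled ensemble}. By \cite[Proposition 4.3]{BMS25}, for any auxiliary state,
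\begin{equation}\label{eq:born}
\Pr[x,z\mid\eta]=\tr(\rho\phi)/d .
\end{equation}

Call $A\subseteq[m]$ \emph{wide} if $m-|A|\le fm/600$, and \emph{narrow} if it is nonempty and not wide. For a Pauli operator $P$ with block support $A$, let $\lambda_A$ and $\mu_A$ be the values of $\Ex[\tr(P\eta)^2]$ in the main and reference branches. Because of Step~2, they depend only on $A$. Our classical shadow is
\begin{equation}\label{eq:shadow}
\hat\rho=\frac Id+
\begin{cases}
\displaystyle\frac1{1-p}\sum_{A\text{ wide}}\phi^{[A]}/\lambda_A&\text{in the main branch},\\[3ex]
\displaystyle\frac1p\sum_{A\text{ narrow}}\phi^{[A]}/\mu_A&\text{in the reference branch}.
\end{cases}
\end{equation}
We will show that the denominators are positive. Let $\hat o(L,K)$ be the median of $K$ means, each of $L$ independent values $\tr(O\hat\rho)$.

\begin{theorem}[Locally Mixed Ensemble Guarantees]\label{thm:main}
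Let $\cS$ be $r$-mixed and let $\theta\in(0,1]$. The scrambler has range and depth $O(\log(1/(\theta r)))$, and for every state $\rho$ and every observable $O$,
\[
\Ex[\hat\rho]=\rho,\qquad\Var[\tr(O\hat\rho)]\le(3+\theta)\tr(O_0^2).
\]
Consequently, for $\gamma,\delta\in(0,1)$ we have $\Pr[\,|\hat o(L,K)-\tr(O\rho)|\le\gamma\,]\ge1-\delta$ whenever
\[
K\ge2\ln(2/\delta)\quad\text{and}\quad L\ge\frac{34}{\gamma^2}(3+\theta)\tr(O_0^2).
\]
\end{theorem}

\begin{theorem}[From Local Mixedness to Relative Designs]\label{thm:design}
If $\cS$ is $r$-mixed, then the scrambled ensemble is a relative $\theta$-approximate $3$-design.
\end{theorem}

\begin{corollary}[Approximate Design and Pseudo-Design Guarantees]\label{cor:designs}
The ensemble $\cS$ is $r$-mixed, so that Theorems~\ref{thm:main} and~\ref{thm:design} apply, in each of the following cases.
\begin{enumerate}
\item $M_2\preceq CH_2$ and $r=\frac1{6C}$. In particular, $r=\frac1{12}$ works for every relative $\epsilon$-approximate $2$-design with $\epsilon\le1$.
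\item $\cS$ is an additive $\epsilon$-approximate $2$-design, or a $2$-pseudo-design with advantage $\epsilon$ against swap tests on subsets of qubits, where $0<\epsilon\le\frac12$, and $r=\min\{\frac19,\frac{\ln(1/\epsilon)}{3n}\}$.
\item $\cS$ is a single state whose marginals on at most $cn$ qubits are all maximally mixed, and $r=c/5$.
\item $\cS$ is arbitrary and $r=\frac1{2n}$.
\end{enumerate}
\end{corollary}

These statements are proved in Section~\ref{sec:analysis}. The next two theorems are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Local Mixedness Is Necessary]\label{thm:converse}
Let $\zeta\gets\cS$, and let $V$ be a random unitary of range $R$, possibly depending on $\zeta$. Use $V\ket\zeta$ as the auxiliary state. Suppose that the shadow $(d+1)\phi-I$ of \cite{BMS25} has bias at most $1$ whenever $O=\rho$ is a pure product state. Then $\cS$ is $3^{-R-1}$-mixed.
\end{theorem}

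By the relative bias bound of \cite{BMS25}, the hypothesis holds if $V\ket\zeta$ is a relative $\frac12$-approximate $3$-design. Let $r_*$ be the largest $r$ for which $\cS$ is $r$-mixed. Theorems~\ref{thm:design} and~\ref{thm:converse} show that the least range needed to turn $\cS$ into such a design is $\Theta(\log(1/r_*))$, for every $\cS$.

\begin{theorem}[Lower Bounds for Arbitrary Post-Processing]\label{thm:lower}
In each case below there are two orthogonal pure input states that cannot be distinguished with success probability $2/3$ from fewer than $N$ independent experiments, even given the descriptions of the auxiliary states.
\begin{enumerate}
\item Let $\epsilon=18/(\ell d)$ for an integer $1\le\ell\le d/2$. There is an exact $2$-design, which is also an additive $\epsilon$-approximate $3$-design, whose use without a scrambler gives $N=\epsilon d^2/108$.
\item Let $12/d\le\epsilon\le\frac12$. There is an additive $\epsilon$-approximate $3$-design $\cS$ such that every randomized rule that samples $\zeta\gets\cS$ and uses $V\ket\zeta$ or $V\ket{0^n}$ as the auxiliary state, with $V$ of range $R$, gives
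\[
N=\frac{\epsilon}{117}\exp\Big(\frac{n}{8R^29^R}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[The Trade-Off for Additive Designs]
For fixed $\theta$, Corollary~\ref{cor:designs} uses range $O(\log(2+n/\log(1/\epsilon)))$. By Theorem~\ref{thm:lower}, this order is necessary for estimating fidelities to constant accuracy from a bounded number of snapshots. In particular, constant depth suffices for all additive $\epsilon$-approximate designs exactly when $\epsilon=2^{-\Omega(n)}$.
\end{remark}

\begin{remark}[Note on the Reference Branch]
For a state as in Corollary~\ref{cor:designs}(3) and a scrambler of range at most $cn$, we have $\tr(Z_1\eta)=0$, where $Z_1$ is the Pauli $Z$ on the first qubit. The main branch then cannot distinguish the inputs $(I\pm Z_1)/d$, so a second branch is needed for zero bias. If bias $2\theta\tr(O)$ on positive observables is acceptable, one may omit this branch and keep the shadow $(d+1)\phi-I$, by Theorem~\ref{thm:design} and \cite[Theorem 3.1]{BMS25}. The values $\lambda_A$ are then not needed.
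\end{remark}

\section{Analysis}\label{sec:analysis}

Let $\cS$ be $r$-mixed. Put $\alpha=f^{2/3}/r$, so that $f\le\alpha\le c_0^{2/3}\theta$. Constants in $O(\cdot)$ are absolute and do not depend on $c_0$. We use without comment that $q\ge f^{-30}$, that $Q=q^5$, and that $c_0$ is small.

In each branch, the distribution of $\eta$ is invariant under Pauli operators. By \eqref{eq:born}, conditioned on the branch, a function $G$ of the snapshot has expectation
\begin{equation}\label{eq:tilt}
d\,\Ex_\phi[\tr(\rho\phi)\,G(\phi)],
\end{equation}
where $\Ex_\phi$ averages over the distribution of $\eta^*$ in that branch. Complex conjugation preserves $Z_r$, the state $\chi$ and the distribution of the gates. Replacing $\cS$ by its conjugate, we may therefore let $\Ex_\phi$ average over the distribution of $\eta$ itself.

The main theorems follow from two propositions. An operator $W$ is called wide if $W^{[A]}=0$ for every $A$ that is not wide.

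\begin{proposition}[Main Branch Bound]\label{prop:main}
Let $M=\Ex_\phi[\phi^{\otimes3}]$ in the main branch. Then
\begin{equation}\label{eq:opnorm}
\norm{d^3M-6\Pi}_\infty=O(\alpha),
\end{equation}
and for every state $\rho$ and every wide Hermitian $W$,
\begin{equation}\label{eq:wide}
\big|d^3\tr(M\,\rho\otimes W\otimes W)-\tr(W^2)-2\tr(\rho W^2)\big|\le O(\alpha)\tr(W^2).
\end{equation}
\end{proposition}

\begin{proposition}[Reference Branch Bound]\label{prop:ref}
We have $\mu_A>0$ for every narrow $A$. In the reference branch, for every state $\rho$ and observable $O$,
\[
d\,\Ex_\phi\Big[\tr(\rho\phi)\Big(\sum_{A\text{ narrow}}\frac{\tr(O^{[A]}\phi)}{\mu_A}\Big)^2\Big]\le O(f)\sum_{A\text{ narrow}}\norm{O^{[A]}}_2^2 .
\]
\end{proposition}

\subsection{Consequences of Local Mixedness}

The hypothesis concerns small sets of qubits and two copies. The next two lemmas extend it to large sets and to three copies.

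\begin{lemma}\label{lem:purity}
Let $0<x\le r$, and let $T$ be a uniformly random set of $s$ qubits, where $xn\le s\le n-xn$. Then $\Ex_{\zeta,T}[\tr(\zeta_T^2)]\le4n\,e^{-xn/2}$.
\end{lemma}
\begin{proof}
Let
\[
h(y)=\Ex_\zeta\Ex_{T\sim y}[\tr(\zeta_T^2)]=\Ex_\zeta\tr\Big(\zeta^{\otimes2}\bigotimes_{j=1}^n\big((1-y)I+y\,\mathrm{SWAP}_j\big)\Big).
\]
The tensor product has eigenvalues $(1-2y)^i$, on eigenspaces that do not depend on $y$. Hence $h$ is nonincreasing on $[0,\frac12]$. Complementary marginals of a pure state have the same purity, so $h(y)=h(1-y)$. Therefore
\[
h(s/n)\le h(x)=(1-x/2)^n\,\Ex[Z_{x/(2-x)}]\le2e^{-xn/2},
\]
where the equality follows by comparing the coefficients of $\tr(\zeta_T^2)$. The most likely size of $T\sim s/n$ is $s$, so that size has probability at least $1/(n+1)\ge1/(2n)$. Conditioning on it proves the lemma.
\end{proof}

\begin{lemma}\label{lem:triples}
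Let $\beta>0$ satisfy $\nu:=81\beta^{2/3}/r\le1$. Then
\[
\Ex_\zeta\sum_{(P_1,P_2,P_3)\text{ closed}}\beta^{|\supp P_1\cup\supp P_2\cup\supp P_3|}\,|t_{P_1}t_{P_2}t_{P_3}|\le5\nu .
\]
\end{lemma}
\begin{proof}
We first show that every state satisfies
\begin{equation}\label{eq:square}
Z_{r/9}^2\le Z_r .
\end{equation}
Put $s=r/9$, $J=\sum_Ps^{|P|}t_PP$ and $v_P=(s/\sqrt r)^{|P|}|t_P|$. Since $|P+P'|\le|P|+|P'|$,
\[
Z_s^2=\tr(J\zeta)^2\le\tr(J^2\zeta)\le\sum_{P,P'}v_Pv_{P'}\,r^{|P+P'|/2}|t_{P+P'}|\le\norm{v*v}_2\,Z_r^{1/2}.
\]
Here $*$ is convolution on $\mathbb F_2^{2n}$, and the last step is Cauchy--Schwarz. By Parseval's identity and \eqref{eq:bonami}, $\norm{v*v}_2\le\sum_P9^{|P|}v_P^2=Z_{9s^2/r}=Z_s$. This proves \eqref{eq:square}.

Now put $u_P=\beta^{|P|/3}|t_P|$ and $h(y)=\sum_{P\ne I}u_P(-1)^{P\cdot y}$. The union of three supports has size at least a third of the sum of their sizes. For fixed $\zeta$, the sum in the lemma is therefore at most
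\[
\sum_{\text{closed}}u_{P_1}u_{P_2}u_{P_3}=\Ex_y[(1+h)^3]-1=3\Ex_y[h^2]+\Ex_y[h^3]\le3Y+Y^{3/2}\le4Y+Y^2 ,
\]
where $Y=\sum_{P\ne I}9^{|P|}u_P^2$ and we used \eqref{eq:bonami}. By \eqref{eq:scale}, $Y=Z_{\nu r/9}-1\le\nu(Z_{r/9}-1)$. Both $Z_{r/9}-1$ and its square are at most $Z_{r/9}^2-1\le Z_r-1$, whose expectation is at most $1$. Thus $\Ex[4Y+Y^2]\le5\nu$.
\end{proof}

\subsection{Truncating the Auxiliary State}

Let $\psi$ be the state after Step~1 of the main branch, so that $M=\Ex[\Phi(\psi^{\otimes3})]$. Define
\[
\xi=\sum_{|A|\le fm}\psi^{[A]},\qquad M'=\sum_{g\in S_3}g\,\Ex[\Phi(\xi^{\otimes3})].
\]
The operator $\xi$ need not be positive. We will show that $M'$ is very close to $M$. For $B\subseteq[m]$, let $\partial B$ be the number of seams with exactly one of their two blocks in $B$.

\begin{lemma}\label{lem:marginals}
For every $B\subseteq[m]$:
\begin{enumerate}
\item $\Ex[\tr(\psi_B^2)]\le(2/q)^{\partial B}$.
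\item If $fm/3\le|B|\le m-fm/3$, then $\Ex[\tr(\psi_B^2)]\le4n\,e^{-fn/24}$.
\item $\norm{\xi_B}_2\le1$ and $\Ex[\norm{\xi_B}_2^2]\le2(2/Q)^{|B|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The purity $\tr(\psi_B^2)$ is the expectation of the swap of $B$ on two copies. Gates on seams that are not cut by $B$ commute with this swap. On a cut seam, averaging over the gate turns the swap of one half into $\frac q{q^2+1}(I+\mathrm{SWAP}_{\text{seam}})$, as one checks by taking traces against $I$ and $\mathrm{SWAP}_{\text{seam}}$. Thus $\Ex[\tr(\psi_B^2)]$ is a sum of $2^{\partial B}$ terms. Each term is at most $q^{-\partial B}$ times the average purity of the permuted $\zeta$ on a set of qubits that agrees with $B$ outside the seams. This proves (1).

Every block has at least $k/2$ qubits outside the seams. Under the hypothesis of (2), each of these sets and its complement therefore has at least $kfm/6\ge fn/12$ qubits. Lemma~\ref{lem:purity} with $x=f/12$ proves (2).

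For (3), write $\norm{\xi_B}_2^2=d_B^{-1}\sum_{A\subseteq B,\,|A|\le fm}a_A$, where $a_A$ is the sum of $\tr(P\psi)^2$ over all $P$ with block support $A$. Dropping the constraint on $|A|$ gives $\tr(\psi_B^2)\le1$.

For $|A|\le fm$, let $A^+$ be the union of the blocks in $A$ and the seams that meet them. It has at most $3k|A|\le3fn\le rn$ qubits. We have $a_A\le2^{|A^+|}\tr(\psi_{A^+}^2)$, and the seam gates do not change the right-hand side. The random permutation sends the support of a Pauli operator $P$ into $A^+$ with probability at most $r^{|P|}$. Hence $\Ex[a_A]\le\Ex[Z_r]\le2$. Summing over at most $2^{|B|}$ sets $A$ proves (3).
\end{proof}

\begin{lemma}\label{lem:truncate}
We have $d^3(M-M')=\sum_{\pi\in S_3^m}e_\pi\pi$ with $\sum_\pi|e_\pi|\le O(f)\,e^{-fn/400}$.
\end{lemma}
\begin{proof}
Each $g\in S_3$ commutes with $U^{\otimes3}$, so $M-M'=\Phi(\Ex[\psi^{\otimes3}-\sum_gg\xi^{\otimes3}])$. Also $e^{4m/Q}\le e^{fn/400}$. By Lemma~\ref{lem:twirl}, it suffices to prove
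\begin{equation}\label{eq:goal}
\sum_\sigma\Ex\Big|\tr(\psi^{\otimes3}\sigma)-\sum_g\tr(\xi^{\otimes3}\sigma g)\Big|\le O(f)\,e^{-fn/200}.
\end{equation}

Let $|\sigma|$ be the number of blocks with $\sigma_i\neq\mathrm{id}$, and call $\sigma$ \emph{small} if $|\sigma|\le fm$. For small $\sigma$ we have $\tr(\xi^{\otimes3}\sigma)=\tr(\psi^{\otimes3}\sigma)$, because $\xi$ and $\psi$ have the same marginal on these blocks. Since $\psi$ is pure, $\tr(\psi^{\otimes3}\sigma g)=\tr(\psi^{\otimes3}\sigma)$ for all $g$. At most one of the six tuples $\sigma g$ is small. Call $\sigma$ \emph{far} if none is. The left side of \eqref{eq:goal} is then at most $6\Sigma_1+\Sigma_2$, where
\[
\Sigma_1=\sum_{\sigma\text{ not small}}\Ex|\tr(\xi^{\otimes3}\sigma)|,\qquad
\Sigma_2=\sum_{\sigma\text{ far}}\Ex|\tr(\psi^{\otimes3}\sigma)| .
\]

\emph{The first sum.} A nontrivial permutation moves at least two of the three copies. Some copy is therefore moved on a set $B$ of at least $2|\sigma|/3$ blocks. Lemmas~\ref{lem:contract} and~\ref{lem:marginals}(3) give
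\[
\Ex|\tr(\xi^{\otimes3}\sigma)|\le\Ex\norm{\xi_B}_2\le\sqrt2\,(2/Q)^{|\sigma|/3}.
\]
For $j>fm$ there are $\binom mj5^j\le(5e/f)^j$ tuples with $|\sigma|=j$. Moreover $(5e/f)(2/Q)^{1/3}\le Q^{-1/4}$. Since every such $j$ is at least $(1+fm)/2$,
\[
\Sigma_1\le\sqrt2\sum_{j>fm}Q^{-j/4}\le3\,Q^{-1/8}Q^{-fm/8}\le3f\,2^{-fn/16}.
\]

\emph{The second sum.} For $u,v\in\{1,2,3\}$ let $B_{uv}=\{i:\sigma_i(u)=v\}$. If $g(v)=u$, then $\sigma_ig$ fixes $v$ exactly when $i\in B_{uv}$. Applying Lemma~\ref{lem:contract} to $\sigma g$, and using that $\psi$ is pure, we get
\begin{equation}\label{eq:nine}
|\tr(\psi^{\otimes3}\sigma)|\le\tr(\psi_{B_{uv}}^2)^{1/2}\qquad\text{for all }u,v .
\end{equation}

If $\sigma$ is far, then some $B_{uv}$ satisfies the hypothesis of Lemma~\ref{lem:marginals}(2). Otherwise, since $\sum_v|B_{uv}|=m$, each $u$ would have some $v$ with $|B_{uv}|>m-fm/3$. Then $\sigma$ would be constant outside fewer than $fm$ blocks, and so would not be far.

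Let $w$ be the number of \emph{walls} of $\sigma$, that is, indices $i$ with $\sigma_i\ne\sigma_{i+1}$. A far tuple has $w\ge1$. Two distinct permutation matrices differ in at least four entries, so some $B_{uv}$ has $\partial B_{uv}\ge4w/9$. Use \eqref{eq:nine} with parts (1) and (2) of Lemma~\ref{lem:marginals}, and take the geometric mean of the two bounds. This gives
\[
\Ex|\tr(\psi^{\otimes3}\sigma)|\le(4n)^{1/4}e^{-fn/96}(2/q)^{w/9}.
\]
There are $6\binom{m-1}w5^w$ tuples with $w$ walls. Put $\kappa=5(2/q)^{1/9}$, so that $\kappa=O(f^3)$ and $\kappa\le f/300$. Then
\[
\Sigma_2\le12n\,e^{-fn/96}\big((1+\kappa)^n-1\big)\le12\kappa n^2e^{-fn/96+fn/300}\le12\kappa\,\big(n^2e^{-fn/500}\big)\,e^{-fn/200}.
\]
As $n^2e^{-fn/500}=O(f^{-2})$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{The Main Branch}

Put $s_P=\tr(P\psi)$. The map $\Phi$ annihilates $P_1\otimes P_2\otimes P_3$ unless $P_1P_2P_3$ is proportional to $I$, since otherwise conjugation by some Pauli operator changes its sign. Therefore
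\begin{equation}\label{eq:expand}
d^3\,\Ex[\Phi(\xi^{\otimes3})]=I+\Ex\sum_{(P_1,P_2,P_3)\in\mathcal T}s_{P_1}s_{P_2}s_{P_3}\,\Phi(P_1\otimes P_2\otimes P_3),
\end{equation}
where $\mathcal T$ is the set of closed triples whose members each have block support of size at most $fm$. For a triple in $\mathcal T$, let $S$ be the union of its block supports. Any two members cover this union, so $|S|\le2fm$.

\begin{lemma}\label{lem:gamma}
For every wide $A$,
\[
\Gamma_A:=\Ex\sum_{(P_1,P_2,P_3)\in\mathcal T}|s_{P_1}s_{P_2}s_{P_3}|\;2^{|S|}\,Q^{-|S\cap A|/2}=O(\alpha).
\]
\end{lemma}
\begin{proof}
Step~1 applies a Clifford unitary to $\zeta$. Up to signs, it permutes the closed triples and carries the coefficients $t_P$ to the coefficients $s_P$. Fix a closed triple before Step~1, and let $T$ be the union of its qubit supports. Give it the weight $2^{|S|}Q^{-|S\cap A|/2}$ of its image if the image is in $\mathcal T$, and weight $0$ otherwise. We bound the expected weight.

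Let $S_0$ be the set of blocks into which the random permutation sends $T$. The triple is nontrivial on a seam after the seam gate exactly when it is nontrivial there before. Hence $|S|\le2|T|$, and every block of $S_0$ is equal or adjacent to a block of $S$. Let $E$ be the set of blocks that are equal or adjacent to a block outside $A$. Then $|E|\le3fm$, $|S_0|\le3|S|$ and $|S_0\setminus E|\le3|S\cap A|$. Since $Q^{-1/6}\le f$, the weight is at most
\[
4^{|T|}\cdot f^{|S_0\setminus E|}\,\mathbf 1\big[|S_0|\le6fm\big].
\]

Reveal the positions of the qubits of $T$ one at a time. Let $Y_j$ be $f^{|S_0\setminus E|}\mathbf 1[|S_0|\le6fm]$ computed from the first $j$ of them, so $Y_0=1$. If $Y_j=0$, then $Y_{j+1}=0$. Otherwise, the blocks of $E$ and the blocks hit so far number at most $9fm$. They contain at most $18fn$ positions, including the $j$ already used. The next qubit lands in them with probability at most $(18fn-j)/(n-j)\le18f$, and then $Y_{j+1}\le Y_j$. If it lands elsewhere, then $Y_{j+1}\le fY_j$. Thus $\Ex[Y_{|T|}]\le(19f)^{|T|}$.

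The expected weight is therefore at most $(76f)^{|T|}$. The scrambler is independent of $\zeta$, so Lemma~\ref{lem:triples} with $\beta=76f$ gives $\Gamma_A=O(f^{2/3}/r)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For a triple in $\mathcal T$, the operator $\Phi(P_1\otimes P_2\otimes P_3)$ is a tensor product over the blocks. It is the identity outside $S$. On a block $i\in S$ it equals $\sum_{\pi\in S_3}c_{i,\pi}\pi$, where
\begin{equation}\label{eq:local}
\sum_\pi|c_{i,\pi}|\le2/d_i .
\end{equation}
Indeed, if exactly two of the three operators are nontrivial on the block, they are equal there. The average is then $(d_i\tau-I)/(d_i^2-1)$ for a transposition $\tau$. If all three are nontrivial, only the traces against the two $3$-cycles are nonzero, and these have modulus $d_i$. Lemma~\ref{lem:twirl} for one block then gives the bound $3/d_i^2$.

By \eqref{eq:expand} and \eqref{eq:local}, $\norm{d^3M'-6\Pi}_\infty\le6\Gamma_{[m]}$. Lemmas~\ref{lem:truncate} and~\ref{lem:gamma} now give \eqref{eq:opnorm}.

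For \eqref{eq:wide}, write $X=\rho\otimes W\otimes W$. By \eqref{eq:partial}, $\tr_FW=0$ unless $|F|\le fm/600$, in which case $d_F\le2^{fn/300}\le e^{fn/400}$. All marginals of $\rho$ have Frobenius norm at most $1$. Lemma~\ref{lem:contract} thus gives $|\tr(\pi X)|\le e^{fn/400}\tr(W^2)$ for every $\pi\in S_3^m$. By Lemma~\ref{lem:truncate},
\[
d^3\,|\tr((M-M')X)|\le O(f)\tr(W^2).
\]

It remains to evaluate $d^3\tr(M'X)$ using \eqref{eq:expand}. Since $\tr(W)=0$, the identity term contributes $\sum_g\tr(gX)=\tr(W^2)+2\tr(\rho W^2)$.

Fix a triple in $\mathcal T$ and $g\in S_3$. Suppose first that $g$ fixes a copy $j\in\{2,3\}$. For each choice of the block gates $U$, the trace then has the factor $\tr(UP_jU^\dagger W)$. This is zero, because the block support of $P_j$ is not wide.

Suppose now that $g$ moves both $2$ and $3$. Expand $\Phi(P_1\otimes P_2\otimes P_3)$ into tuples $\pi$, which are trivial outside $S$. Let $F_j\subseteq S$ be the set of blocks on which $g\pi_i$ fixes $j$. By Lemma~\ref{lem:contract} and \eqref{eq:partial},
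\[
|\tr(g\pi X)|\le\sqrt{d_{F_2}d_{F_3}}\sum_{A:\,A\cap F_2\cap F_3=\emptyset}\norm{W^{[A]}}_2^2 .
\]
In the term of a given $A$, a block $i\in S\cap A$ belongs to at most one of $F_2,F_3$, and so contributes a factor of at most $\sqrt{d_i}$. A block $i\in S\setminus A$ contributes at most $d_i$. Summing over $\pi$ with \eqref{eq:local} gives
\[
\big|\tr\big(g\,\Phi(P_1\otimes P_2\otimes P_3)\,X\big)\big|\le\sum_{A\text{ wide}}\norm{W^{[A]}}_2^2\;2^{|S|}\,Q^{-|S\cap A|/2}.
\]
There are three such $g$. The triples in $\mathcal T$ therefore contribute at most $3\sum_{A\text{ wide}}\Gamma_A\norm{W^{[A]}}_2^2$ in absolute value, which is $O(\alpha)\tr(W^2)$ by Lemma~\ref{lem:gamma}.
\end{proof}

\subsection{The Reference Branch}

\begin{proof}[Proof of Proposition~\ref{prop:ref}]
Fix a narrow $A$ and put $j=m-|A|>fm/600$. The number $\mu_A$ is the fraction of Pauli operators with block support $A$ that stabilize $\chi$ up to sign. There are at most $d_A^2$ Pauli operators with this block support.

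To obtain a stabilizer, choose a nonidentity string in $\{I,Z\}$ on the non-seam qubits of each block of $A$. On each seam with both blocks in $A$, choose any of the $q^2$ stabilizers of its EPR pairs. Put the identity elsewhere. This gives at least $(1-1/q)^md_Aq^{-\partial A}$ operators. Since $\partial A\le2j$,
\begin{equation}\label{eq:mu}
\mu_A\ge e^{-2m/q}q^{-2j}/d_A>0 .
\end{equation}

Write $O^{[A]}=O'\otimes I$ with $O'$ acting on $A$. Then $\norm{O'}_2^2\le Q^{-j}\norm{O^{[A]}}_2^2$. The value $\tr(O^{[A]}\phi)$ does not depend on the block gates outside $A$. Averaging over those gates first gives
\[
d\,\Ex_\phi[\tr(\rho\phi)\tr(O^{[A]}\phi)^2]=d_A\tr\big(\Phi(\chi_A^{\otimes3})\;\rho_A\otimes O'\otimes O'\big),
\]
where $\Phi$ now acts on the blocks of $A$. The partial trace of $O'$ over any block vanishes. Lemma~\ref{lem:contract} thus gives $|\tr(\pi\,\rho_A\otimes O'\otimes O')|\le\norm{O'}_2^2$ for all $\pi$.

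For $\sigma\in S_3^m$, the number $\tr(\chi^{\otimes3}\sigma)$ is the product over seams of $q^{\mathrm{cyc}(\sigma_i^{-1}\sigma_{i+1})-3}$, where $\mathrm{cyc}$ counts cycles. Each wall contributes at most $1/q$. Extending tuples on $A$ by the identity, we get $\sum_{\sigma\in S_3^A}|\tr(\chi_A^{\otimes3}\sigma)|\le6(1+5/q)^m$. Lemma~\ref{lem:twirl}, \eqref{eq:mu} and $Q=q^5$ now give
\[
\mu_A^{-2}\,d\,\Ex_\phi[\tr(\rho\phi)\tr(O^{[A]}\phi)^2]\le6e^{13m/q}q^{-j}\,\norm{O^{[A]}}_2^2 .
\]

Apply the triangle inequality in $L^2$ of the probability measure \eqref{eq:tilt}, and then Cauchy--Schwarz over $A$. This proves the proposition with $O(f)$ replaced by
\[
6\sum_{j>fm/600}\binom mje^{13m/q}q^{-j}.
\]
In each term $m<600j/f$, so $\binom mj\le(600e/f)^j$ and $e^{13m/q}\le2^j$. The expression is therefore at most $6\sum_{j\ge1}(1200e/(fq))^j=O(f)$.
\end{proof}

\subsection{Proof of Main Theorems}

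\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $c_0$ so that the factor $O(\alpha)$ in \eqref{eq:wide} is at most $\theta/100$, and the factor $O(f)$ in Proposition~\ref{prop:ref} is at most $p$. Apply \eqref{eq:wide} with $\rho=I/d$ and with $W$ a Pauli operator of wide block support $A$. This gives $d\lambda_A\ge1-\theta/100$. Together with $\mu_A>0$, it shows that \eqref{eq:shadow} is well defined.

By Pauli invariance, $\Ex_\phi[\tr(P\phi)\tr(P'\phi)]=0$ for $P\ne P'$. Let $P$ have block support $A\ne\emptyset$. Expanding $\rho$ in \eqref{eq:tilt}, the expected value of $\tr(P\phi)$ on the snapshot is $\lambda_A\tr(P\rho)$ in the main branch and $\mu_A\tr(P\rho)$ in the reference branch. Exactly one branch of \eqref{eq:shadow} uses $A$, and it is divided by its probability. Hence $\Ex[\hat\rho]=\rho$.

Since $\tr(\hat\rho)=1$, the variance is at most $\Ex[\tr(O_0\hat\rho)^2]$. Let $W=\sum_{A\text{ wide}}O^{[A]}/(d\lambda_A)$. By \eqref{eq:tilt}, \eqref{eq:wide} and $\tr(\rho W^2)\le\tr(W^2)$, the main branch contributes
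\[
\frac{d^3\tr(M\,\rho\otimes W\otimes W)}{1-p}\le\frac{3+\theta/100}{(1-\theta/10)(1-\theta/100)^2}\sum_{A\text{ wide}}\norm{O^{[A]}}_2^2\le(3+\theta)\sum_{A\text{ wide}}\norm{O^{[A]}}_2^2 .
\]
The reference branch contributes $1/p$ times the left side of Proposition~\ref{prop:ref}, which is at most $\sum_{A\text{ narrow}}\norm{O^{[A]}}_2^2$. Adding the two proves the variance bound.

The last assertion is the median-of-means bound used in \cite{HKP20,BMS25}. For a random variable of variance $v$, the median of $K$ means of at least $34v/\gamma^2$ samples each is within $\gamma$ of the expectation, except with probability at most $2e^{-K/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
The operator $M$ is supported on the symmetric subspace. By \eqref{eq:opnorm}, its eigenvalues there are $6d^{-3}(1\pm O(\alpha))$. Those of $H_3$ are $6d^{-3}(1-O(1/d))$, and $1/d\le\alpha$. For small $c_0$, the ratio lies in $[1-\theta,1+\theta]$.
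\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:designs}]
By \eqref{eq:anticonc}, the Haar average of $Z_{1/3}$ is $2d/(d+1)<2$.

(1) By \eqref{eq:anticonc}, $\Ex[Z_{1/3}]$ is the trace of $M_2$ against a positive operator. It is therefore at most $2C$. Apply \eqref{eq:scale} with $s=1/(2C)$.

(2) The swap test on $T$ accepts with probability $(1+\tr(\zeta_T^2))/2$. In both cases, the average purity of every $T$ thus exceeds its Haar value by at most $2\epsilon$. Since $3r\le\frac13$ and $(1+3r)^n\le1/\epsilon$, we get $\Ex[Z_{3r}]\le2+2\epsilon(1+3r)^n\le4$. Apply \eqref{eq:scale} with $s=\frac13$.

(3) We have $Z_r\le1+\Ex_{T\sim r}[2^{|T|}\mathbf 1[|T|>cn]]\le1+2^{-cn}(1+3r)^n\le2$, because $3r\le c\ln2$.

(4) Purities are at most $1$, so $Z_r\le(1+r)^n\le\sqrt e<2$.
\end{proof}

\appendix
\section{Necessity of Local Mixedness and of the Scrambler}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
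Let $\eta=V\zeta V^\dagger$, and take $O=\rho=a$, a product of independent Haar random qubits. By \eqref{eq:born} and \eqref{eq:anticonc}, the expected estimate, averaged over $a$, is $\frac{d+1}d\Ex[Z_{1/3}(\eta)]-1$. The true value is $1$, so $\Ex[Z_{1/3}(\eta)]\le3$.

For $w\ge1$, conjugation by $V$ maps the span of the Pauli operators of weight $w$ isometrically into the span of those with weight between $1$ and $Rw$. Bessel's inequality gives
\[
\sum_{|P|=w}\tr(P\zeta)^2\le\sum_{1\le|P|\le Rw}\tr(P\eta)^2\le3^{Rw}\big(Z_{1/3}(\eta)-1\big).
\]
For $r=3^{-R-1}$ we obtain $\Ex[Z_r(\zeta)]-1\le2\sum_{w\ge1}3^{-w}=1$.
\end{proof}

For Theorem~\ref{thm:lower} we first bound the overlap of a bounded-range state with a random product state. Light cones and random product bases are also used in the depth lower bounds for designs in \cite{SHH25,CSBH25}.

\begin{lemma}\label{lem:overlap}
Let $V$ have range $R$, and let the unit vector $\ket v$ have at most $\ell$ nonzero coordinates. Let $\ket a$ be a product state whose first qubit is fixed and whose other qubits are independent and Haar random. Then
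\[
\Big(\Ex_a\big[\sqrt d\,|\bra aV\ket v|\big]\Big)^2\le3\ell\exp\Big(-\frac n{8R^29^R}\Big).
\]
\end{lemma}
\begin{proof}
The absolute values of the coordinates of $\ket v$ sum to at most $\sqrt\ell$. It therefore suffices to treat $\ell=1$ and a basis state $\ket y$.

The operators $G_i=(-1)^{y_i}VZ_iV^\dagger$, with $Z_i$ the Pauli $Z$ on qubit $i$, are traceless Hermitian unitaries that fix $V\ket y$. Each has support of size at most $R$. Each qubit belongs to at most $R$ of these supports, by the range condition for $V^\dagger$. Choosing greedily, we find $s\ge n/R^2-1$ of them whose supports are pairwise disjoint and avoid the first qubit. Below, $i$ runs over these.

Let $a_j$ be the state of qubit $j$, and put $h_i=\tr\big(G_i\bigotimes_{j\in\supp G_i}(3a_j-I)\big)$, with the trace taken on $\supp G_i$. The $h_i$ are independent, have mean zero, and satisfy $|h_i|\le3^R$. The one-qubit identity $\Ex[2a_j\tr(X(3a_j-I))]=X$ gives $\Ex[h_i\bigotimes_{j\in\supp G_i}2a_j]=G_i$.

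Let $\tau=9^{-R}/4$ and $w=\prod_i(1-\tau h_i)>0$. Then $\Ex[w\,d\,a]=2a_1\otimes\prod_i(I-\tau G_i)$, so
\[
\Ex\big[w\,d\,|\bra aV\ket y|^2\big]\le2(1-\tau)^s .
\]
Since $1/(1-x)\le1+x+2x^2$ for $|x|\le\frac12$, we also have $\Ex[1/w]\le(1+\tau/2)^s$. By Cauchy--Schwarz, the quantity in the lemma is at most $2e^{-\tau s/2}\le3e^{-\tau n/(2R^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cS_\ell$ be the ensemble of equal-modulus superpositions over a uniformly random set of $\ell$ basis states, with independent uniform phases (cf.\ the subset phase states of \cite{ABF24}). These ensembles, their mixtures and the Haar measure are invariant under diagonal unitaries and under permutations of the basis. Their moments are therefore diagonal in the basis of symmetrized multisets, with entries that depend only on the multiplicities. The trace norm of the difference of two such moments equals the $\ell_1$ distance between the distributions of multiplicities seen when the copies are measured in the standard basis.

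Let $p_t$ be the probability that $t$ copies all give the same outcome. For three copies, the multiplicities $(3)$, $(2,1)$ and $(1,1,1)$ have probabilities $p_3$, $3(p_2-p_3)$ and $1-3p_2+2p_3$. For $\cS_\ell$ we have $p_2=1/\ell$ and $p_3=1/\ell^2$. For the Haar measure, $p_2=2/(d+1)$ and $p_3\le6/d^2$.

If the records of one experiment on two inputs have total variation distance $\Delta$, then success probability $2/3$ requires at least $1/(3\Delta)$ experiments.

(1) Sample from $\cS_\ell$ with probability $u=\frac{\ell(d-1)}{(d+1)(d-\ell)}\le2\ell/d$, and from $\cS_d$ otherwise. For $\ell=1$ this is a known type of weighted $2$-design \cite{RS07,YCZ26}. The mixture has $p_2=2/(d+1)$, so it is an exact $2$-design. Its value of $p_3$ and the Haar value both lie in $[0,3/(\ell d)]$. Its additive error as a $3$-design is six times their difference, which is at most $18/(\ell d)$.

If the auxiliary state comes from $\cS_d$, then by \eqref{eq:born} the outcome is uniform for every standard basis input. Two such inputs thus have $\Delta\le u$, and $1/(3u)\ge d/(6\ell)=\epsilon d^2/108$.

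(2) Take $\cS=\cS_\ell$ with $\ell=\lceil12/\epsilon\rceil\le\min\{d,13/\epsilon\}$. Under both $\cS_\ell$ and the Haar measure, three outcomes are distinct except with probability at most $6/\ell$. The additive error is therefore at most $12/\ell\le\epsilon$.

For every auxiliary state allowed by the rule and every $x,z$, the snapshot $\ket\phi$ has the form $V'\ket v$ required by Lemma~\ref{lem:overlap}. Let $\ket a$ and $\ket{a'}$ be independent product states as in that lemma, with first qubits $\ket0$ and $\ket1$. The inputs $(\ket a\pm\ket{a'})/\sqrt2$ are orthogonal. By \eqref{eq:born} they satisfy
\[
\Delta\le\Ex_{\eta,x,z}\big[\sqrt d\,|\langle a|\phi\rangle|\cdot\sqrt d\,|\langle a'|\phi\rangle|\big],
\]
where $x,z$ are uniform. Averaging over $a$ and $a'$, Lemma~\ref{lem:overlap} shows that some choice has $\Delta\le3\ell\exp(-n/(8R^29^R))$. The claim follows from $9\ell\le117/\epsilon$.
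\end{proof}

\end{document}
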